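# On the bias of Wasserstein estimators toward the source proportions, and its removal by entropic regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class proportions of a target sample can be estimated by re-weighting the classes of a labelled source sample so as to minimize an optimal transport cost. The proportions $\pi$ of the classes in the source do not appear in the population version of this problem. We ask whether they affect the estimator. We consider data with a fixed number of informative coordinates and $d$ independent noise coordinates, and samples of size exponential in $d$. When the target sample is much larger than the source sample, the empirical loss with regularization $\lambda\ge0$ converges, up to an additive constant, to a population entropic loss plus $(\lambda_c-\lambda)_+\mathrm{KL}(\theta|\pi)$. The critical value $\lambda_c$ solves a one-dimensional equation. The un-regularized estimator is thus pulled toward the source proportions, and regularization removes this effect exactly at $\lambda_c$. The effect persists for comparable sample sizes, with the same threshold. The noise may have any atomless sub-Gaussian law.

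## 1 Introduction

Optimal transport (OT) provides a way to estimate the class proportions of an unlabelled sample. One varies the class weights of a labelled sample, and keeps those for which the transport cost between the two samples is smallest [10, 17]. Bigot, Freulon, Hejblum and Leclaire [3] studied the role of entropic regularization in this procedure. For $n$ observations in dimension $d>4$, they showed that a parameter of order $n^{-2/d}$ lowers the computational cost and preserves, up to a logarithm, the risk bound of the un-regularized estimator.

In this paper we exhibit a statistical defect of the un-regularized estimator, and we compute the amount of regularization that removes it.

### 1.1 Source proportions in mixture models fitted by optimal transport

Let $X_1,\dots,X_m$ be drawn independently from $\sum_{k=1}^K\pi_k\mu_k$, where all $\pi_k>0$, and observed together with their classes. Let $Y_1,\dots,Y_n$ be an independent sample from $\nu$. Denote by $\hat\mu_k$ the empirical measure of class $k$, and by $\hat\nu$ that of the target sample. For $\theta$ in the probability simplex $\Sigma_K$, set $\mu_\theta=\sum_k\theta_k\mu_k$ and $\hat\mu_\theta=\sum_k\theta_k\hat\mu_k$. With $W_\lambda$ the regularized quadratic OT cost, the estimator of [3] and its target are
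$$\hat\theta_\lambda\in\arg\min_{\theta\in\Sigma_K}W_\lambda(\hat\mu_\theta,\hat\nu),\qquad \theta^*\in\arg\min_{\theta\in\Sigma_K}W_0(\mu_\theta,\nu).$$

The weights $\theta$ overwrite $\pi$, and $\theta^*$ does not depend on $\pi$. *Does the estimator also forget $\pi$?* This matters in flow cytometry, where a cell population may be rare in the reference sample and abundant in the patient.

In fixed dimension the answer is yes as $m,n\to\infty$, by the uniform convergence proved in [3]. In that limit $n^{-2/d}\to0$, whereas $n^{-2/d}\approx0.27$ in both experiments of [3]. We therefore let $d\to\infty$ while $\min(m,n)^{-2/d}$ tends to a constant in $(0,1)$. The answer then depends on $\lambda$ and on which sample is larger.

### 1.2 Related works

The sample complexity of regularized OT is studied in [3, 7, 12, 15, 18, 23]. These works give upper bounds, and do not describe the estimator once the bounds cease to be small.

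For product measures and exponentially many points, transport under a mutual information constraint gives the leading order of the cost. This is the content of output-constrained source coding [21]; see also [1, 14]. A threshold at which a Gibbs measure condenses on a few points is familiar from the random energy model [9]. Biroli and Mézard [4] found it for kernel density estimators in the same scaling. That noise in the cost can act as an entropic penalty is classical for matching models with independent Gumbel perturbations [8, 11].

Our subject is the additional term created by re-weighting, and its dependence on $\lambda$. To our knowledge, it has not been considered before.

### 1.3 Organization of the paper

Section 2 defines the model and the critical regularization. Section 3 gives the limit of the estimators for unequal sample sizes. Section 4 treats comparable sample sizes and compares the results with earlier ones. Section 5 contains closed-form examples, and Section 6 a discussion. The two theorems are proved in Appendices A and B.

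## 2 Background on regularized transport and the high-dimensional model

### 2.1 The regularized OT cost

**Notations.** We write $\Pi(\mu,\nu)$ for the set of couplings and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. A law is sub-Gaussian if $e^{t\|x\|^2}$ is integrable for some $t>0$. For $\lambda\ge0$,
$$W_\lambda(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int\|x-y\|^2d\gamma+\lambda\,\mathrm{KL}(\gamma|\mu\otimes\nu).$$

We use three known facts.

* **(F1)** $W_\lambda$ is convex in each argument, by the semi-dual formula [3, Section 2].
* **(F2)** For sub-Gaussian laws $P,Q$ on $\mathbb R$ and $\lambda>0$, the optimal plan $\gamma_\lambda$ is unique. Its density with respect to $P\otimes Q$ is $\exp\{(f(z)+g(z')-(z-z')^2)/\lambda\}$, where $f$ and $g$ have at most quadratic growth. This density integrates to one in either variable, for every value of the other [15].
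* **(F3)** Given $\gamma\in\Pi(P,Q)$ and a finite partition of $\mathbb R$, the block approximation of $\gamma$ gives the same mass as $\gamma$ to each product of cells, and is proportional to $P\otimes Q$ on it [5]. It is a coupling with bounded density and no larger relative entropy. Its quadratic cost tends to that of $\gamma$ as the partition is refined.

### 2.2 Definition of the model and critical regularization

The following assumptions hold throughout, and all limits are taken as $d\to\infty$.

**Assumption 2.1.** We have $\mu_k=\alpha_k\otimes P^{\otimes d}$ and $\nu=\beta\otimes Q^{\otimes d}$. Here $\alpha_1,\dots,\alpha_K,\beta$ are sub-Gaussian laws on $\mathbb R^{d_0}$, and $P,Q$ are atomless sub-Gaussian laws on $\mathbb R$. These laws and $\pi$ do not depend on $d$.

**Assumption 2.2.** We have $d^{-1}\log\min(m,n)\to\kappa\in(0,\infty)$ and $\log\max(m,n)=O(d)$.

The isotropic Gaussian mixtures simulated in [3] have this product form after a rotation. Set $\alpha_\theta=\sum_k\theta_k\alpha_k$. Since $W_0(\mu_\theta,\nu)=W_0(\alpha_\theta,\beta)+dW_0(P,Q)$, the noise does not affect $\theta^*$.

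**Lemma 2.1.** *The function $I(\lambda)=\mathrm{KL}(\gamma_\lambda|P\otimes Q)$ is a decreasing bijection of $(0,\infty)$.*

*Proof.* For $\lambda<\lambda'$, adding the two optimality inequalities gives $I(\lambda)\ge I(\lambda')$. Equality would force $\gamma_\lambda=\gamma_{\lambda'}$. By (F2), $zz'$ would then be the sum of a function of $z$ and a function of $z'$, which is impossible.

On the compact set $\Pi(P,Q)$, the quadratic cost is continuous and the entropy is lower semicontinuous. Hence, if $\lambda_j\to\lambda\ge0$, the limit points of $\gamma_{\lambda_j}$ are optimal for $\lambda$; for $\lambda=0$ this uses (F3). For $\lambda>0$, both the quadratic cost and the concave function $W_{\lambda}(P,Q)$ converge, so $I$ is continuous. For $\lambda=0$, the optimal plan is carried by a graph, so $I(0+)=\infty$. Finally, $\lambda I(\lambda)\le\iint(z-z')^2dPdQ$. ∎

**Definition 2.1.** The *critical regularization* $\lambda_c$ is the solution of $I(\lambda_c)=\kappa$.

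For $P=Q=\mathcal N(0,\sigma^2)$, the plan $\gamma_\lambda$ is Gaussian. Its correlation $\rho$ satisfies $\lambda=2\sigma^2(1-\rho^2)/\rho$, and $I=-\frac12\log(1-\rho^2)$. With $N=\min(m,n)$, this gives
$$\lambda_c=\lim\frac{2\sigma^2N^{-2/d}}{\sqrt{1-N^{-2/d}}}.\tag{2.1}$$

## 3 Limits of Wasserstein estimators for unequal sample sizes

The conditions in our main result ask for a gap of a squared logarithm between the two sample sizes.

**Theorem 3.1.** *Fix $\lambda\ge0$ and set $\Lambda=\max(\lambda,\lambda_c)$. Consider either of the following cases.*

*(i) $n/(md^2)\to\infty$, and*
$$F_\lambda(\theta)=W_\Lambda(\alpha_\theta,\beta)+(\lambda_c-\lambda)_+\,\mathrm{KL}(\theta|\pi).$$

*(ii) $m/(nd^2)\to\infty$, and $F_\lambda(\theta)=W_\Lambda(\alpha_\theta,\beta)$.*

*Then there are deterministic numbers $e_d$ such that*
$$W_\lambda(\hat\mu_\theta,\hat\nu)-e_d\longrightarrow F_\lambda(\theta)$$
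*in probability, uniformly on compact subsets of the relative interior of $\Sigma_K$. Moreover, the distance from $\hat\theta_\lambda$ to $\arg\min_{\Sigma_K}F_\lambda$ tends to zero in probability.*

**Remark 3.1.** On $[0,\lambda_c]$, the first term of $F_\lambda$ does not depend on $\lambda$. Raising $\lambda$ in this range therefore adds no entropic bias. In case (i), it reduces the attraction toward $\pi$ linearly, down to zero. In case (ii), it leaves the limit unchanged.

**Remark 3.2 (Sinkhorn iterations).** For $\lambda>0$, the loss computed after $\ell$ Sinkhorn iterations is within $\max_{i,j}\|X_i-Y_j\|^4/(\lambda\ell)=O_P(d^2/\ell)$ of $W_\lambda$ [7, Proposition 2]. Our proof applies to any estimator that minimizes the loss up to $o_P(1)$. The truncated estimator $\hat\theta_\lambda^{(\ell)}$ of [3] thus has the same limit when $\ell/d^2\to\infty$.

## 4 A bound for comparable sample sizes, and relation to state of the art

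The threshold $\lambda_c$ does not come from the gap between the sample sizes. Let $D=\max_k\iint\|x-y\|^2d\alpha_k(x)d\beta(y)$.

**Theorem 4.1.** *(i) If $0\le\lambda<\lambda_c$ and $m\le rn$ for a constant $r\ge1$, then*
$$(\lambda_c-\lambda)\,\mathrm{KL}(\hat\theta_\lambda|\pi)\le D+\lambda_c(1+\log r)+\frac{3\lambda\lambda_c}{\lambda_c-\lambda}+o_P(1).$$

*(ii) If $\lambda>\lambda_c$, the conclusions of Theorem 3.1 hold with $F_\lambda(\theta)=W_\lambda(\alpha_\theta,\beta)$, without any condition on $m/n$.*

For instance, when $m=n$,
$$\mathrm{KL}(\hat\theta_0|\pi)\le1+D/\lambda_c+o_P(1).$$
The constant in (i) does not depend on $\pi$, whereas $\mathrm{KL}(\theta|\pi)\ge\theta_k\log(1/\pi_k)-\log2$. Below $\lambda_c$, a class that is rare enough in the source therefore receives an arbitrarily small weight. This happens even if it makes up the whole target, and although exponentially many of its members have been observed. Above $\lambda_c$, the limiting loss does not involve $\pi$.

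**Remark 4.1.** In our regime, the loss is typically of order $d$, and its variation in $\theta$ is of order one. The bounds of [3] do not tend to zero. Coding theorems such as those of [21] have precision $o(d)$, at which all values of $\theta$ look alike. Theorem 3.1 determines the dependence on $\theta$ up to $o(1)$. Its proof never computes $e_d$, which is why it requires no special form of the noise.

## 5 Closed-form examples

In this section we take case (i) of Theorem 3.1, with $\alpha_k=\delta_{x_k}$ for distinct points $x_k$. The classes are then perfectly separated.

### 5.1 The un-regularized estimator

**Corollary 5.1.** *In probability,*
$$\hat\theta_{0,k}\longrightarrow\int\frac{\pi_k\,e^{-\|x_k-y\|^2/\lambda_c}}{\sum_l\pi_l\,e^{-\|x_l-y\|^2/\lambda_c}}\,d\beta(y).$$

*Proof.* $F_0(\theta)$ is the minimum of $\int\|x-y\|^2d\Gamma+\lambda_c\mathrm{KL}(\Gamma|\alpha_\pi\otimes\beta)$ over $\Gamma\in\Pi(\alpha_\theta,\beta)$. Minimizing over $\theta$ removes the constraint on the first marginal. The optimal conditional law given $y$ is then the integrand above. ∎

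This limit is an average of posterior probabilities computed with the *source* prior. It is the probabilistic classify-and-count rule [2], which is also the first step of the EM correction of [20] started from $\pi$.

### 5.2 The best regularization for two classes

**Corollary 5.2.** *Let $K=2$, $s=\|x_1-x_2\|^2$ and $\beta=\tau\delta_{x_1}+(1-\tau)\delta_{x_2}$, so that $\theta_1^*=\tau$. Then $\hat\theta_{\lambda,1}$ has a limit $t_\lambda(\pi,\tau)$ in probability, and*
$$\sup_{\pi,\tau}|t_\lambda(\pi,\tau)-\tau|=\begin{cases}1&\text{if }\lambda<\lambda_c,\\[2pt] (1+e^{s/\lambda})^{-1}&\text{if }\lambda\ge\lambda_c.\end{cases}$$
*In particular, $\lambda_c$ is the unique minimizer of the worst-case limiting error.*

*Proof.* For $\lambda<\lambda_c$, the function $F_\lambda$ is strictly convex. Its minimizer satisfies $(\lambda_c-\lambda)\mathrm{KL}(\theta|\pi)\le F_\lambda(\pi)\le s$. Take $\tau=1$ and let $\pi_1\to0$.

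For $\lambda\ge\lambda_c$, set $\varepsilon=(1+e^{s/\lambda})^{-1}$. The entropy of $\Gamma\in\Pi(\alpha_\theta,\beta)$ equals $\min_{\theta'}\mathrm{KL}(\Gamma|\alpha_{\theta'}\otimes\beta)$, attained only at $\theta'=\theta$. Minimizing first in $\Gamma$, as in [19], we find that $t_\lambda$ maximizes
$$\tau\log\big(\varepsilon+(1-2\varepsilon)t\big)+(1-\tau)\log\big(1-\varepsilon-(1-2\varepsilon)t\big)$$
over $t\in[0,1]$. It is thus the projection of $(\tau-\varepsilon)/(1-2\varepsilon)$ on $[0,1]$. The largest error is $\varepsilon$, attained at $\tau=\varepsilon$. ∎

## 6 Conclusion and discussion

In high dimension, re-weighting a labelled sample does not erase its class proportions. Unless the source is much larger than the target, the estimator remains tied to them for every $\lambda<\lambda_c$. For Gaussian noise, formula (2.1) gives a precise form to the choice $\lambda\asymp n^{-2/d}$ of [3], together with a statistical reason not to regularize less.

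The results are asymptotic, carry no rate, and assume independent noise coordinates. They concern the OT estimators and are not lower bounds for other methods. When $m\asymp n$, we obtain only a bound for $\lambda<\lambda_c$, and the exact limit for $\lambda\le\lambda_c$ remains open.

## Appendix A. Proofs of the main results

We first reduce the empirical problem to one in which a single point selects a partner among independent candidates. We then compare the values of this problem with and without the informative coordinates.

A sequence is called *negligible* if it is $O(e^{-td})$ for some $t>0$. We write $\gamma=\gamma_\Lambda$ and $I=I(\Lambda)$. Let $f,g$ be the potentials of $\gamma$, and let $h(z,z')$ be the density of $\gamma^{\otimes d}$ with respect to $P^{\otimes d}\otimes Q^{\otimes d}$.

Set $\lambda_d=\lambda$ if $\lambda>0$, and $\lambda_d=d^{-2}$ if $\lambda=0$. Replacing $\lambda$ by $\lambda_d$ changes the empirical loss by at most $d^{-2}\log n=o(1)$. For large $d$,
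$$\lambda_d\le\Lambda,\qquad I\le\kappa,\qquad\lambda_d(\kappa-I)=\Lambda(\kappa-I).\tag{A.1}$$

### A.1 A model with finitely many labels

Let $a,\bar a$ be positive probability vectors on a finite set $\mathcal A$, and let $b,\bar b$ be positive probability vectors on a finite set $\mathcal B$. Let $C\ge0$ be a cost on $\mathcal A\times\mathcal B$, with regularized transport cost $W^C_\Lambda(a,b)$. Set
$$\mathbf P=a\otimes P^{\otimes d},\qquad\mathbf Q=b\otimes Q^{\otimes d},\qquad\bar{\mathbf Q}=\bar b\otimes Q^{\otimes d}.$$

Draw independently $M$ *rows* $X_i=(x_i,Z_i)$ from $\bar a\otimes P^{\otimes d}$ and $N$ *columns* $Y_j=(y_j,Z_j')$ from $\bar{\mathbf Q}$. We assume $d^{-1}\log N\to\kappa$, $M\ge N$ and $\log M=O(d)$. Rows and columns receive probability weights $\hat a_i\propto v(x_i)$ and $\hat b_j\propto w(y_j)$, where $v=a/\bar a$ and $w=b/\bar b$. We use the cost
$$c\big((x,z),(y,z')\big)=C(x,y)+\|z-z'\|^2-\sum_{l=1}^d\big(f(z_l)+g(z_l')\big)=C(x,y)-\Lambda\log h(z,z').$$

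For a probability matrix $\Gamma$, let $\mathcal F(\Gamma)$ be $\sum_{ij}\Gamma_{ij}c(X_i,Y_j)$ plus $\lambda_d$ times the mutual information of $\Gamma$. Let $\widehat W$ be the minimum of $\mathcal F$ over $\Pi(\hat a,\hat b)$.

**Proposition A.1.** *There are numbers $A_N^0$, not depending on $(C,a,\bar a,b,\bar b)$, such that if $M/(Nd^2)\to\infty$, then*
$$\widehat W-A^0_N\longrightarrow W^C_\Lambda(a,b)+(\Lambda-\lambda)\mathrm{KL}(b|\bar b)\quad\text{in }L^2.$$

The proof ends in Section A.5. Let $c_{\max}=\max_{ij}|c(X_i,Y_j)|$. By (F2), sub-Gaussianity and a union bound, there is a constant $C_0$ such that
$$\mathbb P(c_{\max}>C_0d+u)\le e^{-d-u/C_0}\qquad(u\ge0).\tag{A.2}$$
The same bound holds for the quadratic cost of the original model.

**Lemma A.1.** *For any cost matrix, if the marginals of $\Gamma$ are at total $\ell^1$ distance $\varepsilon$ from $(\hat a,\hat b)$, then*
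$$\widehat W\le\mathcal F(\Gamma)+\big(c_{\max}+2\lambda_d\log(MN)\big)\varepsilon+3\lambda_d/(MN).$$

*Proof.* Gluing $\Gamma$ with maximal couplings of the marginals gives an element of $\Pi(\hat a,\hat b)$ within $\ell^1$ distance $\varepsilon$ of $\Gamma$. Let $p,q$ be laws on at most $L$ points, and $t=\|p-q\|_1/2$. By Fano's inequality, their entropies satisfy
$$|H(p)-H(q)|\le t\log L+t\log(e/t)\le\|p-q\|_1\log L+1/L.\tag{A.3}$$
Apply this to the three entropies that make up the mutual information. ∎

Suppose that one column is resampled, and view both problems on the union of the two samples. The weights change by $O(1/N)$ in $\ell^1$. For a row they change by $O(1/M)$. Lemma A.1, (A.2) and the Efron–Stein inequality give
$$\operatorname{Var}\widehat W=O(d^2/N).\tag{A.4}$$

### A.2 A selection problem

Let $X=(x,Z)\sim\mathbf P$ be independent of the columns. A *rule* is a probability vector $(G_j)_{j\le N}$ depending on $X,Y_1,\dots,Y_N$. Draw an index $J$ from it, and let $\mathbf Q_G$ be the law of $Y_J$. Define
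$$V(G)=\mathbb E\big[c(X,Y_J)+\lambda_d\log(NG_J)\big]+d^3\|\mathbf Q_G-\mathbf Q\|_1,\qquad A_N=\inf_GV(G).$$
Rules may use extra independent randomness, since averaging over it does not increase $V$. We define $A_N^0$ as the value *without labels*, that is, when $\mathcal A,\mathcal B$ are singletons and $C=0$.

For a function $\Psi$ on $\mathcal B\times\mathbb R^d$ with $|\Psi|\le d^3$, set
$$\xi_j=\Psi(Y_j)-c(X,Y_j),\qquad S=\lambda_d\log\sum_je^{\xi_j/\lambda_d},\qquad\mathcal D_N(\Psi)=\int\Psi\,d\mathbf Q-\mathbb ES+\lambda_d\log N.$$

**Lemma A.2.** *We have $A_N=\max\mathcal D_N=O(d)$. There is a maximizer $\Psi$ that is invariant under permutations of the noise coordinates. The rule $G_j=e^{(\xi_j-S)/\lambda_d}$ is then optimal. It satisfies $\|\mathbf Q_G-\mathbf Q\|_1=O(d^{-2})$, and $\mathbf Q_G\le\mathbf Q$ on $\{\Psi>-d^3\}$.*

*Proof.* The penalty is at least $\int\Psi\,d(\mathbf Q-\mathbf Q_G)$. The Gibbs variational principle thus gives $V(G)\ge\mathcal D_N(\Psi)$ for all $G$ and $\Psi$.

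The function $\mathcal D_N$ is concave and continuous on a weakly compact convex subset of $L^2(\bar{\mathbf Q})$. It has a maximizer, which may be averaged over permutations. Its derivative there is $\mathbf Q-\mathbf Q_G$, for the stated rule $G$. The first-order condition reads
$$\int\Psi\,d(\mathbf Q-\mathbf Q_G)=d^3\|\mathbf Q-\mathbf Q_G\|_1.$$
Hence $V(G)=\mathcal D_N(\Psi)$, and $\Psi=-d^3$ wherever $\mathbf Q_G$ exceeds $\mathbf Q$.

The rule $(\hat b_j)$ has marginal error $O(N^{-1/2})$, so $A_N\le O(d)$. For any rule, the expectation in $V$ is at least $-O(d)$. The optimal penalty is therefore $O(d)$. ∎

From now on, $\Psi$ and $G$ denote these optimizers.

### A.3 Control of the selected pair

The next lemma shows that events which are exponentially rare under $\gamma^{\otimes d}$ are also exponentially rare for $(Z,Z_J')$.

**Lemma A.3.** *For each $\varepsilon>0$, the probability $\mathbb P\big(NG_J>e^{\varepsilon d}h(Z,Z_J')\big)$ is negligible. Consequently, if $0\le\phi_d\le1$ and $\int\phi_d\,d\gamma^{\otimes d}$ is negligible, then so is $\mathbb E\phi_d(Z,Z_J')$.*

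*Proof. Step 1: an auxiliary coupling.* Mix a fine block approximation of $\gamma$ with a small amount of $P\otimes Q$. By (F2) and (F3), this gives $\tilde\gamma\in\Pi(P,Q)$ whose density is bounded above and away from zero, and such that
$$\tilde I:=\mathrm{KL}(\tilde\gamma|P\otimes Q)<I,\qquad\int\log h\,d\tilde\gamma^{\otimes d}\ge d(I-\varepsilon).$$
Let $\tilde h$ be the density of $\tilde\gamma^{\otimes d}$, let $t=(I-\tilde I)/3$, and set
$$\mathcal E=\{\log\tilde h\le d(\tilde I+t),\ \log h\ge d(I-2\varepsilon)\}.$$
Chernoff's bound gives $\tilde\gamma^{\otimes d}(\mathcal E^c)\le e^{-2c_0d}$ for some $c_0\in(0,t]$ and all large $d$. By Markov's inequality, $\tilde\gamma^{\otimes d}(\mathcal E^c|Z)\le e^{-c_0d}$ outside a negligible event.

*Step 2: columns with a high potential.* For $\delta>0$, choose $s\ge-d^3$ such that $\bar{\mathbf Q}(\Psi>s)\le e^{-\delta d}\le\bar{\mathbf Q}(\Psi\ge s)$. Define
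$$\Phi(z)=\int\mathbf 1\{\Psi(y,z')\ge s\}\,\tilde h(z,z')\,d\bar{\mathbf Q}(y,z').$$
We have $\Phi\le1$ and $\mathbb E\Phi(Z)\ge e^{-\delta d}$. Hence $\Phi(Z)\ge e^{-\delta d}/2$ with probability at least $e^{-\delta d}/2$.

Changing one coordinate of $z$ changes $\log\Phi$ by at most a constant $C_1$ that depends only on $\tilde\gamma$. By McDiarmid's inequality, $\log\Phi(Z)$ is within $C_1\sqrt\delta\,d$ of its mean with probability at least $1-2e^{-2\delta d}$. For large $d$, this event meets the previous one. It follows that, outside a negligible event,
$$\Phi(Z)\ge\tfrac12e^{-(\delta+2C_1\sqrt\delta)d}.$$
Fix $\delta$ with $\delta+2C_1\sqrt\delta<c_0$, so that this bound eventually exceeds $2e^{-c_0d}$. Together with Step 1, this gives, outside a negligible event,
$$\bar{\mathbf Q}\{\Psi\ge s,\ (Z,z')\in\mathcal E\}\ge e^{-d(\tilde I+t)}e^{-c_0d}\ge e^{-d(I-t)}.$$

*Step 3: conclusion.* Given such a $Z$, the number of columns in this set is binomial, with mean at least $e^{d(\kappa-I+t+o(1))}$. It exceeds $e^{d(\kappa-I)}$ outside a negligible event. By (A.1),
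$$S\ge s-\max C+\Lambda d(I-2\varepsilon)+\lambda_dd(\kappa-I)=s-\max C+\Lambda d(\kappa-2\varepsilon).$$
Lemma A.2 gives $\mathbb P(\Psi(Y_J)>s)\le\mathbf Q(\Psi>s)$, which is negligible. Outside these exceptional events, $\xi_J\le s+\Lambda\log h(Z,Z_J')$. Since $\xi_J\le S$ and $\lambda_d\le\Lambda$,
$$NG_J\le Ne^{(\xi_J-S)/\Lambda}\le e^{3\varepsilon d}h(Z,Z_J').$$
As $\varepsilon$ is arbitrary, the first claim follows.

For the second claim, the symmetry between columns gives
$$\mathbb E\big[\phi_d(Z,Z'_J)\mathbf 1\{NG_J\le e^{\varepsilon d}h(Z,Z_J')\}\big]\le e^{\varepsilon d}\int\phi_d\,d\gamma^{\otimes d}.$$
It suffices to take $\varepsilon$ small. ∎

### A.4 From the selection problem to the empirical cost

Define the *load* of column $j$ as $\zeta_j=\int NG_j\,d\mathbf P(X)$. It is a function of the columns. We show that it is close to the prescribed weight.

**Lemma A.4.** *We have $\mathbb E|\zeta_1-w(y_1)|=O(d^{-2})$.*

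*Proof.* We have $\mathbb E[\zeta_1|Y_1]=(d\mathbf Q_G/d\bar{\mathbf Q})(Y_1)$. By Lemma A.2, it is enough to show that $\mathbb E|\zeta_1-\mathbb E[\zeta_1|Y_1]|$ is negligible. Set
$$U_X=\min\Big(1,\frac{NG_1}{e^{\varepsilon d}h(Z,Z_1')}\Big),\qquad\tilde\zeta=e^{\varepsilon d}\int U_X\,h(Z,Z_1')\,d\mathbf P(X).$$
By Lemma A.3, $\mathbb E|\zeta_1-\tilde\zeta|$ is negligible for each $\varepsilon>0$.

Given $Y_1$, draw $X$ and $\check X=(\check x,\check Z)$ independently from $h(\cdot,Z_1')\mathbf P$, and independently of the other columns. Each has marginal law $\mathbf P$, and
$$\mathbb E\operatorname{Var}(\tilde\zeta|Y_1)=e^{2\varepsilon d}\,\mathbb E\operatorname{Cov}(U_X,U_{\check X}\,|\,X,\check X,Y_1).$$
We show that the last expectation is at most $O(e^{-c_1d})$, with $c_1>0$ independent of $\varepsilon$. Taking $\varepsilon=c_1/4$ then concludes the proof.

Let $B=\{z':h(Z,z')\ge h(\check Z,z')\}$. Let $U^+\ge U_X$ be the value of $U_X$ after deleting the columns $j\ge2$ with $Z_j'\notin B$. Let $\check U^+\ge U_{\check X}$ be the value of $U_{\check X}$ after deleting those with $Z_j'\in B$.

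Fix $X,\check X,Y_1$. Given the set $\{j\ge2:Z_j'\in B\}$, the variables $U^+$ and $\check U^+$ are independent. Their conditional means are monotone functions of its size, in opposite directions. By Chebyshev's association inequality, their covariance is nonpositive. As all variables lie in $[0,1]$,
$$\mathbb E\operatorname{Cov}(U_X,U_{\check X}\,|\,X,\check X,Y_1)\le\mathbb E(U^+-U_X)+\mathbb E(\check U^+-U_{\check X}).$$

The deletion divides $G_1$ by one minus the deleted weight. Hence $U^+-U_X\le\sum_{j\ge2}G_j\mathbf 1\{Z_j'\notin B\}$. If we replace $Y_1$ by an independent copy, this sum decreases by at most the weight of the copy, whose mean is $1/N$. Therefore
$$\mathbb E(U^+-U_X)\le\frac1N+\mathbb E\phi_d(Z,Z_J'),\qquad\phi_d(z,z')=\mathbb P\big(h(\check Z,z')\ge h(z,z')\,|\,Z=z\big),$$
where $(Z,Z_J')$ has the law of Section A.2. The same bound holds for $\check X$.

The pairs $(Z_l,\check Z_l)$, $l\le d$, are i.i.d., so
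$$\int\phi_d\,d\gamma^{\otimes d}\le\mathbb E\int\sqrt{h(Z,z')h(\check Z,z')}\,dQ^{\otimes d}(z')=\varrho^d$$
for a constant $\varrho$. Since $P$ is atomless, $Z_l\ne\check Z_l$ almost surely. By (F2), distinct points have distinct conditional laws under $\gamma$. Thus $\varrho<1$, and Lemma A.3 applies to $\phi_d$, which does not depend on $\varepsilon$. ∎

**Proposition A.2.** *If $M/(Nd^2)\to\infty$, then $\mathbb E\widehat W=A_N-\lambda\,\mathrm{KL}(b|\bar b)+o(1)$.*

*Proof.* Let $\Gamma_{ij}=\hat a_iR_{ij}$, with $R$ stochastic, and let $b'$ be the second marginal of $\Gamma$. Then
$$\mathcal F(\Gamma)=\sum_i\hat a_i\sum_jR_{ij}\big(c(X_i,Y_j)+\lambda_d\log(NR_{ij})\big)-\lambda_d\sum_jb_j'\log(Nb_j').\tag{A.5}$$
For $b'=\hat b$, the last sum tends to $\mathrm{KL}(b|\bar b)$ in $L^1$.

The weights $\hat a_i$ and $\hat b_j$ equal $v(x_i)/M$ and $w(y_j)/N$, up to common factors that are $1+O(N^{-1/2})$ in $L^2$. Below, these factors multiply quantities of polynomial size in $d$ in $L^2$, so they can be ignored.

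For the lower bound, take $b'=\hat b$. Add and subtract $\sum_j\hat b_j\Psi(Y_j)$ in (A.5), and apply the Gibbs variational principle in each row. Taking expectations gives
$$\mathbb E\widehat W\ge\mathcal D_N(\Psi)-\lambda\mathrm{KL}(b|\bar b)-o(1).$$

For the upper bound, take $R_{ij}=G_j(X_i,Y_1,\dots,Y_N)$. The first term of (A.5) has mean at most $A_N+o(1)$. Given the columns, $M^{-1}\sum_iv(x_i)R_{ij}$ has mean $\zeta_j/N$ and variance $O(\zeta_j/(MN))$. Since $\sum_j\zeta_j=N$, the Cauchy–Schwarz inequality and Lemma A.4 give
$$\mathbb E\|b'-\hat b\|_1=O\big(\sqrt{N/M}+d^{-2}\big)=o(1/d).$$
By (A.3), we may replace $b'$ by $\hat b$ in the last sum of (A.5). By Lemma A.1 and (A.2), correcting the marginal costs $o(1)$ in expectation. ∎

### A.5 The contribution of the labels

It remains to compare $A_N$ with $A_N^0$. We change the law of the selected label in small steps, and pay for each step by permuting a few noise coordinates. The idea comes from the protocols that attain the free energy bound in thermodynamics [22]. Here the noise plays the role of a heat bath at temperature $\Lambda$.

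**Moves.** Let $\omega(z')$ be the orbit of $z'$ under permutations of the coordinates. A *move* is a Markov kernel on $\mathcal B\times\mathbb R^d$, possibly depending on $X$, with two properties. It keeps $z'$ in its orbit, and it preserves the product of $\bar b$ with the uniform law on each orbit. In particular, it preserves $\bar{\mathbf Q}$.

Any rule can be followed by a move without changing the entropy term of $V$. To see this, apply the time reversal of the move independently to each column, which gives $Y_1^*,\dots,Y_N^*$, and run the rule on these. Then $(X,Y_J^*)$ has the original law, and $Y_J$ is obtained from $Y_J^*$ by the move.

We may also apply one uniform random permutation to $Z$ and to all the $Z_j'$ before running a rule. This leaves the expectation in $V$ unchanged, and makes $\mathbf Q_G$ permutation invariant. The penalty can therefore be computed from the law of $(y_J,\omega(Z_J'))$ alone.

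**Swaps.** Let $\sigma$ be a uniformly chosen product of $L$ disjoint transpositions of the coordinates, and set
$$\Delta=\|z-\sigma z'\|^2-\|z-z'\|^2.$$
Let $\rho_L=\rho_1^{*L}$ be the law of $\Delta$ under $\gamma^{\otimes d}$. Replacing $z'$ by $\sigma z'$ changes the sign of $\Delta$ and multiplies $h$ by $e^{-\Delta/\Lambda}$. Hence
$$\int\phi(-t)\,\rho_L(dt)=\int\phi(t)e^{-t/\Lambda}\rho_L(dt).\tag{A.6}$$

For one transposition, $\Delta=2(z_1-z_2)(z_1'-z_2')$. The laws $P,Q$ are atomless and $\gamma$ is equivalent to $P\otimes Q$. The support of $\rho_1$ thus contains arbitrarily small nonzero numbers of both signs. For every nonempty open interval $\mathcal I$, we can therefore fix $L$ with $\rho_L(\mathcal I)>0$.

For bounded $\phi$, let $\langle\phi\rangle(z,z')=\mathbb E_\sigma\phi(\Delta)$. Changing one coordinate pair changes $\langle\phi\rangle$ by $O(1/d)$. By McDiarmid's inequality, for each $\eta>0$,
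$$\gamma^{\otimes d}\Big(\Big|\langle\phi\rangle-\int\phi\,d\rho_L\Big|>\eta\Big)\ \text{is negligible.}\tag{A.7}$$

**Lemma A.5.** *Fix $\varepsilon,\delta>0$. There are $\eta>0$ and sets $\mathcal T_d$, with $\gamma^{\otimes d}(\mathcal T_d^c)$ negligible, such that the following holds for large $d$. Let $p,q$ be laws on $\mathcal B$ with entries at least $\delta$. Let $(Z,y,Z')$ be any random triple with $y\sim p$ and $\mathbb P((Z,Z')\notin\mathcal T_d)\le\eta$. Then some move turns $(y,Z')$ into $(\tilde y,\tilde Z')$, with $\tilde y\sim q$ and*
$$\mathbb E\big[\|Z-\tilde Z'\|^2-\|Z-Z'\|^2\big]\le\Lambda\big(\mathrm{KL}(q|\bar b)-\mathrm{KL}(p|\bar b)\big)+4\varepsilon.$$
*The move depends measurably on the law of the triple.*

*Proof.* We pass from $p$ to $q$ by transferring mass from labels in excess to labels in deficit. The total mass transferred is at most one, and all intermediate laws have entries at least $\delta$.

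*One step.* Suppose that the current law is $p'$, and that mass is to go from $y_0$ to $y_1$. Set $u_i=p'(y_i)/\bar b(y_i)$ and $t_0=\Lambda\log(u_1/u_0)$. Choose an integer $j$ such that
$$\mathcal I=(j\varepsilon,(j+1)\varepsilon)\subset(t_0+\varepsilon,t_0+3\varepsilon).$$
As $t_0$ is bounded, only finitely many intervals occur. Draw $\sigma$ with the value of $L$ attached to $\mathcal I$. For a rate $s\le\min\bar b$, consider the following kernel.

* If $y=y_0$ and $\Delta\in\mathcal I$, jump to $(y_1,\sigma z')$ with probability $s/\bar b(y_0)$.
* If $y=y_1$ and $-\Delta\in\mathcal I$, jump to $(y_0,\sigma z')$ with probability $s/\bar b(y_1)$.

Otherwise, stay in place. This kernel satisfies detailed balance on each orbit, so it is a move.

Let $\mathcal T_d$ be the set where the deviations in (A.7) are at most $\eta$ for the functions $\mathbf 1_{\mathcal I}(\pm t)$ and $t\mathbf 1_{\mathcal I}(\pm t)$, for each of these intervals. A bounded number of earlier steps changes the corresponding statistics by $O(1/d)$. By (A.6), for large $d$, the net mass transferred is $s(\Phi_0+O(\eta))$ and the mean increase in cost is $s(\Phi_1+O(\eta))$, where
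$$\Phi_i=\int_{\mathcal I}t^i\big(u_0-u_1e^{-t/\Lambda}\big)\rho_L(dt),\qquad i=0,1.$$
On $\mathcal I$, the bracket is at least $u_0(1-e^{-\varepsilon/\Lambda})$. Hence $\Phi_0$ is bounded below by a positive constant, and $\Phi_1\le(t_0+3\varepsilon)\Phi_0$. All constants are uniform in the triple and in $p'$.

*Summing the steps.* It follows that there is $\chi_0>0$ such that, for all small $\eta$, any mass $\chi\le\chi_0$ can be transferred exactly by a suitable choice of $s$. The cost is at most $\chi(t_0+4\varepsilon)$. By convexity, $\chi t_0$ is at most the change in $\Lambda\mathrm{KL}(\cdot|\bar b)$ during the step. At most $1/\chi_0+|\mathcal B|$ steps are needed, and summing over them gives the inequality. The rates $s$ are explicit functions of expectations under the law of the triple, which gives measurability. ∎

**Proposition A.3.** *We have $A_N-A_N^0\to W^C_\Lambda(a,b)+\Lambda\,\mathrm{KL}(b|\bar b)$.*

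*Proof.* The claimed limit is the minimum over $\Pi(a,b)$ of
$$\mathcal G(\Gamma)=\langle C,\Gamma\rangle+\Lambda\,\mathrm{KL}(\Gamma|a\otimes\bar b).$$
Its minimizer $\Gamma^*$ has positive entries. Note that moves do not change the terms in $f$ and $g$ of the cost.

*Upper bound.* Start from the optimal rule without labels. Under it, $(x,y_J)$ has law $a\otimes\bar b$ and is independent of $(Z,Z_J')$. Call an orbit $\omega$ good if
$$\mathbb P\big((Z,Z_J')\notin\mathcal T_d\,\big|\,\omega(Z_J')=\omega\big)\le\eta.$$
By Lemma A.3 and Markov's inequality, bad orbits have negligible probability.

Conditionally on $x$ and on a good orbit, apply Lemma A.5 with $p=\bar b$ and $q=\Gamma^*(\cdot|x)$. On bad orbits, do nothing. Given a good orbit, the new label has law exactly $b$, and the law of the orbit is unchanged. The penalty therefore increases by a negligible amount. The label cost is $\langle C,\Gamma^*\rangle+o(1)$, and the noise cost increases by at most $\Lambda\mathrm{KL}(\Gamma^*|a\otimes\bar b)+4\varepsilon$. Thus
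$$A_N\le A_N^0+\mathcal G(\Gamma^*)+4\varepsilon+o(1).$$

*Lower bound.* Start from the optimal rule with labels, and let $\Gamma_d$ be the law of $(x,y_J)$. By Lemma A.2, its limit points lie in $\Pi(a,b)$. First redraw the label from $\bar b$ with probability $\delta$. This move leaves the noise unchanged and produces the law $\Gamma_d^\delta=(1-\delta)\Gamma_d+\delta\,a\otimes\bar b$.

Next, conditionally on $x$, apply Lemma A.5 with $p=\Gamma_d^\delta(\cdot|x)$ and $q=\bar b$. Its hypothesis holds by Lemma A.3. Finally, regard all labels as extra randomness. We obtain a rule without labels, whose penalty is no larger than before. Hence
$$A_N^0\le A_N-\langle C,\Gamma_d\rangle-\Lambda\,\mathrm{KL}(\Gamma_d^\delta|a\otimes\bar b)+4\varepsilon.$$
Let $d\to\infty$, and then $\delta,\varepsilon\to0$. ∎

Proposition A.1 follows from Propositions A.2 and A.3 and from (A.4).

### A.6 Proof of Theorem 3.1

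Fix $\theta$ with positive entries. Choose a map $x\mapsto[x]$ on $\mathbb R^{d_0}$, with finitely many values, such that $\|x-[x]\|^2$ has mean at most $\varepsilon^2$ under each $\alpha_k$ and under $\beta$. On the informative coordinates, replace the cost by $\|[x]-[y]\|^2$. By the Cauchy–Schwarz inequality, this changes the population loss by $O(\varepsilon)$, uniformly in $\theta$. It changes the empirical loss by $O(\varepsilon)+o_P(1)$.

Label each source point by $(k,[x])$ and each target point by $[y]$, discarding labels of probability zero.

* In case (ii), the source points are the rows and the target points are the columns. Then $b=\bar b$.
* In case (i), the source points are the columns. We exchange the names of $P$ and $Q$, which does not change $\lambda_c$. Then $w(k,[x])=\theta_k/\pi_k$, so $\mathrm{KL}(b|\bar b)=\mathrm{KL}(\theta|\pi)$.

Merging points that the cost does not distinguish leaves an entropic cost unchanged. So $W_\Lambda^C(a,b)=W_\Lambda(\alpha_\theta,\beta)+O(\varepsilon)$.

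The weights of $\hat\mu_\theta$ are within $O_P(m^{-1/2})$ in $\ell^1$ of those in Section A.1. By Lemma A.1, this changes the loss by $o_P(1)$. Restoring the terms in $f$ and $g$ adds $dW_\Lambda(P,Q)+O_P(\sqrt{d/N})$. Applying Proposition A.1 and letting $\varepsilon\to0$ proves pointwise convergence, with
$$e_d=A_N^0+dW_\Lambda(P,Q),\qquad N=\min(m,n).\tag{A.8}$$
Convex functions that converge pointwise in probability on an open convex set do so uniformly on its compact subsets [16]. With (F1), this gives the first claim.

The function $F_\lambda$ is continuous on $\Sigma_K$, being a uniform limit of its finite-label versions. Fix an interior point $\theta$ and $t\in(0,1)$. The point $\theta^t=(1-t)\hat\theta_\lambda+t\theta$ stays in a compact subset of the interior. By convexity, its empirical loss is at most that of $\theta$. Hence $F_\lambda(\theta^t)\le F_\lambda(\theta)+o_P(1)$. Taking $t$ small and $F_\lambda(\theta)$ close to the minimum gives $F_\lambda(\hat\theta_\lambda)\to\min F_\lambda$ in probability. The second claim follows by compactness. ∎

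## Appendix B. Proof of Theorem 4.1

### B.1 Two estimates below the critical regularization

Here $\lambda<\lambda_c$, so $\Lambda=\lambda_c$ and the cost $c$ does not depend on $\lambda$. We write $A^0_N(\lambda)$ for the value without labels.

**Lemma B.1.** *Uniformly over $N\in[m/d^3,m]$, we have*
$$A_N^0(0)-A_{N+1}^0(0)\le\frac{\lambda_c+o(1)}N,\qquad A_N^0(0)+\lambda\log N\le A_N^0(\lambda)+\frac{3\lambda\lambda_c}{\lambda_c-\lambda}+o(1).$$

*Proof.* It suffices to treat an arbitrary sequence with $d^{-1}\log N\to\kappa$. Let $S'$ be the value of $S$ without the first column, and set $R=\xi_1-S'$. Then $G_1=1/(1+e^{-R/\lambda_d})$.

Take $\mathcal I=(t,t')$ with $0<t<t'$, and draw an independent swap $\sigma$ with $\rho_L(\mathcal I)>0$. Replacing $Z_1'$ by $\sigma Z_1'$ preserves the joint law of all the variables. Since $\Psi$ is permutation invariant, it turns $(R,\Delta)$ into $(R-\Delta,-\Delta)$.

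*First inequality.* Let $\lambda=0$, and use $\Psi$ as a test function for $N+1$ columns. The increase in $S$ caused by a new column is smaller when there are more columns. Hence
$$A_N^0-A_{N+1}^0\le\mathbb E(S-S')=\lambda_d\,\mathbb E\log(1+e^{R/\lambda_d})\le\mathbb E\big[R_++2\lambda_dG_1\big].$$
We have $\mathbb EG_1=1/N$. It remains to bound the integral of $T(u)=N\mathbb P(R>u)$ over $u\ge0$.

On $\{R>0\}$ we have $G_1>1/2$, which can hold for at most one column. So $T(0)\le1$ and $\mathbf 1\{R>0\}\le2G_1$. The symmetry above gives
$$\mathbb P(R>u+t',\ \Delta\in\mathcal I)\le\mathbb P(R>u,\ -\Delta\in\mathcal I).$$
Multiply by $N$ and integrate over $\sigma$. By (A.7) and Lemma A.3,
$$T(u+t')\big(\rho_L(\mathcal I)-\eta\big)\le T(u)\big(\rho_L(-\mathcal I)+\eta\big)+\varepsilon_d,$$
where $\varepsilon_d$ is negligible and does not depend on $u$. By (A.6), for any $q\in(e^{-t/\lambda_c},1)$ and small $\eta$, we get $T(u+t')\le qT(u)+O(\varepsilon_d)$. As $T$ is nonincreasing,
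$$\int_0^{d^4}T(u)\,du\le\frac{T(0)\,t'}{1-q}+o(1).\tag{B.1}$$
The integral beyond $d^4$ is $o(1)$, by the bound $R\le2d^3+|c(X,Y_1)|+|c(X,Y_2)|$ and (A.2). Letting $t'\downarrow t$, $q\downarrow e^{-t/\lambda_c}$ and then $t\downarrow0$ gives $\int_0^\infty T\le\lambda_c+o(1)$.

*Second inequality.* We may assume $\lambda>0$. Using the optimal rule for $\lambda$ in the problem for $0$ gives
$$A_N^0(0)+\lambda\log N\le A_N^0(\lambda)-\lambda\,\mathbb E\log G_J+o(1).$$
Now set $T(u)=N\mathbb E[e^{R/\lambda}\mathbf 1\{R\le-u\}]$. On $\{R\le0\}$ we have $G_1\le e^{R/\lambda}\le2G_1$, so $T(0)\le2$. Since $-\lambda\log G_1\le\lambda\log2+R_-$, we also have
$$-\lambda\,\mathbb E\log G_J\le\lambda\log2+\int_0^\infty T(u)\,du.$$
The same symmetry gives
$$\mathbb E\big[e^{R/\lambda};\,R\le-u-t',\ -\Delta\in\mathcal I\big]\le e^{-t/\lambda}\,\mathbb E\big[e^{R/\lambda};\,R\le-u,\ \Delta\in\mathcal I\big].$$
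By (A.6), $\rho_L(-\mathcal I)\ge e^{-t'/\lambda_c}\rho_L(\mathcal I)$. As before, (B.1) holds for every $q\in(e^{t'/\lambda_c-t/\lambda},1)$, and this range is nonempty for $t'$ close to $t$. The integral beyond $d^4$ is $o(1)$ because $T(u)\le Ne^{-u/\lambda}$. Passing to the limit in $t'$, $q$ and $t$ gives
$$\int_0^\infty T\le\frac{2\lambda\lambda_c}{\lambda_c-\lambda}+o(1).$$
Finally, $\lambda\log2\le\lambda\lambda_c/(\lambda_c-\lambda)$. ∎

### B.2 Proof of part (i)

The source points are the columns, and $e_d=A_m^0(\lambda)+dW_{\lambda_c}(P,Q)$, as in (A.8).

*Upper bound at $\theta=\pi$.* Let $\hat P_j$ and $\hat Q_j$ be empirical measures of $j$ draws from $P^{\otimes d}$ and $Q^{\otimes d}$. Set $\delta_j=\mathbb EW_0(\hat P_j,Q^{\otimes d})$ and $l=\min(m,n)$. We claim that
$$\mathbb EW_0(\hat P_m,\hat Q_n)\le\mathbb EW_0(\hat P_l,\hat Q_l)\le\frac1l\sum_{j=1}^l\delta_j.$$
The first inequality follows from convexity. The second uses the online matching of [13]. Match the target points one at a time, each by an optimal plan between $Q^{\otimes d}$ and the uniform law on the unmatched source points. Given the source sample and the past, the matched point is uniform among these. The unmatched points thus form a uniformly random subset, and a step costs $\delta_j$ on average when $j$ of them remain.

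For $l/d^2\le j\le l$, Jensen's inequality and Proposition A.1 with $M=jd^3$ give, uniformly in $j$,
$$\delta_j\le dW_{\lambda_c}(P,Q)+A_j^0(0)+o(1).$$
By Lemma B.1, $A_j^0(0)\le A_m^0(0)+(\lambda_c+o(1))\log(m/j)+o(1)$. Both $\delta_j$ and $A^0_m(0)$ are $O(d)$, so the smaller values of $j$ contribute $O(1/d)$ to the average. The average of $\log(m/j)$ over $j\le l$ is at most $1+\log r$.

An optimal plan for the noise coordinates is independent of the informative ones. Its mean cost on the latter is therefore at most $D$. This bounds $\mathbb EW_0(\hat\mu,\hat\nu)$, where $\hat\mu$ is the unweighted source measure. The argument for (A.4) shows that $W_0(\hat\mu,\hat\nu)$ concentrates around its mean, and Lemma A.1 allows us to replace $\hat\mu$ by $\hat\mu_\pi$.

Finally, $W_\lambda\le W_0+\lambda\log m$ for these measures. The second inequality of Lemma B.1 gives
$$W_\lambda(\hat\mu_\pi,\hat\nu)\le e_d+D+\lambda_c(1+\log r)+\frac{3\lambda\lambda_c}{\lambda_c-\lambda}+o_P(1).\tag{B.2}$$

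*Lower bound.* Let $\hat\nu^1=\hat\nu,\hat\nu^2,\dots,\hat\nu^{d^3}$ come from independent target samples of size $n$, and let $\tilde\nu$ be their average. Given the source sample, the variables $W_\lambda(\hat\mu_\theta,\hat\nu^i)$ have the same mean. As in (A.4), their conditional variance has expectation $O(d^2/n)$, uniformly in $\theta$.

A $d^{-2}$-net of $\Sigma_K$ has polynomial size in $d$. Chebyshev's inequality on this net and Lemma A.1 show that these variables differ by $o_P(1)$, uniformly in $i$ and $\theta$. By (F1),
$$W_\lambda(\hat\mu_\theta,\hat\nu)\ge W_\lambda(\hat\mu_\theta,\tilde\nu)-o_P(1)$$
uniformly in $\theta$. Theorem 3.1(i) applies to $\tilde\nu$. Hence, uniformly on compact subsets of the interior,
$$W_\lambda(\hat\mu_\theta,\hat\nu)\ge e_d+(\lambda_c-\lambda)\mathrm{KL}(\theta|\pi)-o_P(1).\tag{B.3}$$

By convexity, the loss of $(1-t)\hat\theta_\lambda+t\pi$ is at most that of $\pi$. Apply (B.3) to this point and compare with (B.2). Letting $t\to0$ gives the result, since $\mathrm{KL}(\cdot|\pi)$ is uniformly continuous on $\Sigma_K$. ∎

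### B.3 Proof of part (ii)

This part is an importance sampling argument in the manner of [6]. By Section A.6, it suffices to show that $\widehat W\to W_\lambda^C(a,b)$ in probability whenever $M\ge N$.

Let $\varphi,\psi$ be optimal potentials for $W_\lambda^C(a,b)$. The function
$$H(X,Y)=\exp\{(\varphi(x)+\psi(y)-c(X,Y))/\lambda\}$$
is the density of a coupling of $\mathbf P$ and $\mathbf Q$, and $H=O(h)$. Since $\lambda>\lambda_c$, we have $I<\kappa$.

Split $H$ according to whether $h>e^{d(I+\kappa)/2}$. The part where this holds has negligible mean, by Chernoff's bound under $\gamma^{\otimes d}$. The other part has second moment $O(e^{d(I+\kappa)/2})$, which is negligible after division by $N$. Consequently, the row and column sums of the matrix $\big(\hat a_i\hat b_jH(X_i,Y_j)\big)$ are at negligible expected $\ell^1$ distance from $\hat a$ and $\hat b$.

Let $\zeta$ be the total mass of this matrix, and let $\Gamma'$ be the matrix divided by $\zeta$. For every probability matrix $\Gamma$,
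$$\langle c,\Gamma\rangle+\lambda\,\mathrm{KL}(\Gamma|\hat a\otimes\hat b)=\sum_{ij}\Gamma_{ij}\big(\varphi(x_i)+\psi(y_j)\big)-\lambda\log\zeta+\lambda\,\mathrm{KL}(\Gamma|\Gamma').$$
For $\Gamma\in\Pi(\hat a,\hat b)$, the left side is $\mathcal F(\Gamma)$ and the right side is at least $W_\lambda^C(a,b)-o_P(1)$. For $\Gamma=\Gamma'$, the left side is at least $\mathcal F(\Gamma')$ and the right side is $W_\lambda^C(a,b)+o_P(1)$. Lemma A.1 concludes the proof. ∎
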